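# The Overhead of Risk-Aversion in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based regret bounds for contextual bandits with expectile risk exceed their risk-neutral counterparts by a factor that depends only on the risk level $q$. We ask whether the minimax regret of every function class behaves in the same way, and show that it does not. With a fixed number of contexts, the worst ratio of risk-averse to risk-neutral minimax regret grows like $T^{1/3}$. In particular, $\sqrt T$ regret becomes at worst $\tilde O(T^{2/3})$, and a single class attains this exponent at every $q<1/2$. With unboundedly many contexts the ratio grows like $T$, already for two actions and a constant treatment effect. We determine both ratios up to logarithmic factors, uniformly in $q$ and $T$. For best-action identification, $n$ risk-neutral samples become $O\big(n+\frac{(1-2q)^2}{q(1-q)}n^{3/2}\big)$ risk-averse samples, and the second term is tight up to a constant.

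## 1 Introduction

Farsang, Mineiro and Zhang (2022) make a contextual bandit risk-averse by letting its function class model a conditional expectile of the loss instead of the conditional mean. Their algorithms replace squared loss by expectile loss inside a regression oracle. The resulting regret bounds pay a factor that depends on the expectile level and disappears at risk-neutrality.

This compares two upper bounds. For many classes the best risk-neutral algorithm never estimates the whole function, and both bounds are far from the truth. It is therefore natural to compare the problems themselves: *if a class is easy to learn as a model of means, how hard can it be as a model of expectiles?*

The table gives the answer. Here $\omega=\frac{(1-2q)^2}{q(1-q)}$, and logarithmic factors are omitted.

| Contexts | Worst ratio of minimax regrets | $\sqrt T$ can become | No overhead exactly when |
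|---|---|---|---|
| Fixed finite number | $1+\min\{T,(\omega^2T)^{1/3}\}$ | $T^{2/3}$ | $1-2q\lesssim T^{-1/4}$ |
| Unbounded | $1+(1-2q)^2T$ | $T$ | $1-2q\lesssim T^{-1/2}$ |

Our contributions are as follows.

- We define the overhead of risk-aversion without reference to any algorithm or complexity measure (Section 2).
- We give black-box reductions that run an arbitrary risk-neutral algorithm on expectile feedback, against adaptive adversaries (Section 3).
- We prove matching lower bounds for all algorithms, using only stationary loss distributions (Section 4).

## 2 Problem Setting

**Expectiles** Fix $q\in(0,1/2)$ and write
$$\kappa=\frac{1-q}{q},\qquad \lambda=1-\frac1\kappa=\frac{1-2q}{1-q},\qquad \omega=\lambda^2\kappa .$$
The $q$-expectile of a loss $Y\in[0,1]$ is the unique $v$ with $\mathbb E\,\psi_v(Y)=0$, where
$$\psi_v(y)=\kappa(y-v)_+-(v-y)_+ .$$
This is the risk measure denoted $\mathsf{EVaR}_q$ by Farsang et al. The same definition with $q=1/2$ gives the mean. Rearranging the defining equation gives
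$$v=\mathbb E Y+\lambda\,\mathbb E(v-Y)_+ .\tag{1}$$
A Bernoulli loss has expectile $v$ when its parameter is $\varphi(v)=v/(v+\kappa(1-v))$.

**Contextual Bandits** Let $\mathcal F\subseteq[0,1]^{\mathcal X\times\mathcal A}$ be known to the learner. We take $\mathcal X$ and $\mathcal A$ countable to avoid measurability questions.

A *$q$-adversary* fixes $f\in\mathcal F$. In round $t$ it chooses a context $x_t$ and, for each action $a$, a distribution on $[0,1]$ with $q$-expectile $f(x_t,a)$. These choices may be randomized and may depend on past contexts, actions and losses. The adversary does not see the learner's private randomness. The learner sees $x_t$, plays $a_t$, and observes one draw from that action's distribution.

The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(f(x_t,a_t)-\inf_a f(x_t,a)\Big).$$
Let $R_q(\mathcal F,T)$ be the minimax expected regret against $q$-adversaries. Then $R_{1/2}(\mathcal F,T)$ is the usual risk-neutral minimax regret. Both are nondecreasing in $T$.

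**Overhead** For $S\in\{1,2,\dots,\infty\}$ define
$$\mathrm{Ov}_q(S,T)=\sup_{\mathcal F:\ |\mathcal X|\le S}\ \frac{1+R_q(\mathcal F,T)}{1+R_{1/2}(\mathcal F,T)} .$$

**Identification** For a class with one context, let $N_q(\mathcal F,\varepsilon,\eta)$ be the least number of rounds that suffices to output an $\varepsilon$-optimal action with probability at least $1-\eta$, against every $q$-adversary.

**Notation** We write $L=\log(T+8)$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $L$.

## 3 Algorithms

Both reductions show a risk-neutral algorithm artificial binary losses whose means are close to the true expectiles. Proofs are in the appendices.

### 3.1 Finite Context Set

Suppose first that there is one context, so an action can be replayed at will. If $U$ is uniform on $[0,1]$, then (1) says
$$v=\Pr(U<Y)+\lambda\Pr(Y\le U<v).$$
So to produce a bit of mean $v$, we need to compare $U$ with the unknown $v$ only with probability at most $\lambda$. The comparison is expensive only when $U$ is close to $v$.

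> **Algorithm 1: $\mathsf{Coin}(a;\alpha,n)$**
>
> Set $b=\frac1{8\sqrt{\alpha n}}$, $\ \sigma=\min\{\frac1{2\alpha^2},\frac b{4\lambda\alpha}\}$, $\ \zeta=\alpha^2\sigma^2$, $\ K=\max\{k:64^k\sigma\le1\}$.
>
> 1. Privately draw $U\sim\mathrm{Unif}[0,1]$ and $\Gamma\sim\mathrm{Bern}(\lambda)$. Play $a$ and observe $Y$.
> 2. If $U<Y$, return 1. Otherwise, if $\Gamma=0$, return 0.
> 3. For $k=K,K-1,\dots,0$:
>    - Play $a$ for $\lceil\kappa/(16^k\sigma)^2\rceil$ rounds. Let $\hat v_k$ be the empirical expectile of these losses.
>    - If $k\ge1$ and $|U-\hat v_k|>64^k\sigma$, return $\mathbf 1\{U<\hat v_k\}$.
> 4. Let $Z=0$ if $\hat v_0<\zeta$, let $Z=1$ if $\hat v_0>1-\zeta$, and let $Z=\hat v_0$ otherwise. Return $\mathbf 1\{U<Z\}$.

Lemma B.1 bounds the expected length of a call by $C_1\alpha^2(1+\omega\sqrt n)$, with $C_1$ universal.

> **Algorithm 2: Reduction to a risk-neutral algorithm $\mathbf{Alg}$ with horizon $n$**
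>
> Set $\alpha=\log(n+8)$ and $M=\lceil C_1\alpha^2(1+\omega\sqrt n)\rceil$. Repeat the following epoch until round $T$.
>
> 1. Start a fresh copy of $\mathbf{Alg}$.
> 2. For each of its $n$ steps:
>    - Get an action $a$ from $\mathbf{Alg}$, and report $\mathsf{Coin}(a;\alpha,n)$ as its loss.
>    - Play $a$ for $M$ further rounds and discard these losses.

**Theorem 3.1.** *Let $\mathcal F$ have one context.*

*(a) For all $n,T\ge1$,*
$$R_q(\mathcal F,T)\le C\Big(\frac Tn+(1+\omega\sqrt n)\log^2(n+8)\Big)\big(1+R_{1/2}(\mathcal F,n)\big).$$

*(b) If $N_{1/2}(\mathcal F,\varepsilon,1/4)\le n$, then $N_q(\mathcal F,\varepsilon,1/3)\le C(n+\omega n^{3/2})$.*

**Proof** See Appendix A.1.

**Corollary 3.2.** *For finite $S$,*
$$\mathrm{Ov}_q(S,T)\le CSL^2\big(1+\min\{T,(\omega^2T)^{1/3}\}\big).$$
*If $\mathcal X$ is finite and $R_{1/2}(\mathcal F,T)=\tilde O(T^\beta)$, then $R_q(\mathcal F,T)=\tilde O(T^{(1+2\beta)/3})$ for each fixed $q$.*

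**Proof** See Appendix A.2.

*Remark 3.1.* A run of $n$ steps tolerates a bias $b$ of order $n^{-1/2}$ per step. Algorithm 1 achieves this bias with about $1+\omega/b$ plays on average, which explains the exponent $3/2$. The error bound for a fixed-size batch would call for order $b^{-2}$ plays and give exponent 2.

*Remark 3.2.* The rounding in step 4 keeps the coin from inflating the probability of a rare outcome. This matters because $\mathbf{Alg}$ is only assumed to have small regret in expectation.

### 3.2 Infinite Context Set

When contexts need not recur, we report a $\mathrm{Bern}(Y)$ bit for each observed loss $Y$. We restart $\mathbf{Alg}$ before the bias in (1) becomes detectable.

**Theorem 3.3.** $\mathrm{Ov}_q(\infty,T)\le CL^2(1+\lambda^2T)$.

**Proof** See Appendix A.3.

## 4 Lower Bounds

### 4.1 Finite Context Set

One context suffices. The actions are $n$ *probes* $i\in[n]$ and $2^n$ *answers* $z\in\{\pm1\}^n$. Fix $\tau\ge10\sqrt n$ and $\Delta\le1/4$. For $v\in[0,1]^n$ and $s\in\{\pm1\}^n$, we say that

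- $(v,s)$ is *aligned* if $\sum_i s_i(2v_i-1)\ge2\tau$;
- an answer $z$ is *good* if $\langle s,z\rangle\ge\tau$.

The class $\mathcal G(n,\tau,\Delta)$ contains one function for each aligned pair with $\max_i|v_i-\frac12|\le\Delta/2$:
$$f(i)=v_i,\qquad f(z)=\begin{cases}\frac12-\Delta&\text{if $z$ is good},\\ 1&\text{otherwise.}\end{cases}$$
The task of finding a slightly correlated string is borrowed from Gavinsky et al. (2019).

A risk-neutral learner finds a good answer by playing each probe once and randomly rounding its loss. To defeat a risk-averse learner we use the distributions
$$P_u(0)=\frac14,\qquad P_u(1)=\frac{1+u}{4\kappa},\qquad P_u(\tfrac12)=\frac34-\frac{1+u}{4\kappa},\qquad |u|\le1 .$$
These are affine in $u$, but their expectile has a convex kink at $u=0$.

The *hard prior* draws independent uniform signs $s_i$. If $s_i=-1$, probe $i$ has i.i.d. losses from $P_0$. If $s_i=+1$, it has i.i.d. losses from $P_\delta$ or from $P_{-\delta}$, chosen once by a fair coin. Here
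$$\delta=\frac{504\,\tau}{\lambda n}.\tag{2}$$
Because of the kink, the sign $s_i$ shifts the average expectile at first order in $\delta$. The distribution of the observations changes only at second order.

**Theorem 4.1.**

*(a) For all $q<1/2$ and $T\ge1$,*
$$\mathrm{Ov}_q(1,T)\ge\frac cL\big(1+\min\{T,(\omega^2T)^{1/3}\}\big).$$

*(b) For each $\beta\in[1/2,1)$ there is a one-context class $\mathcal F$, independent of $q$ and $T$, such that*
$$R_{1/2}(\mathcal F,T)=\tilde O(T^\beta)\qquad\text{and}\qquad R_q(\mathcal F,T)=\Omega\big(T^{(1+2\beta)/3}\big)\ \text{ for every fixed }q<1/2 .$$

*(c) For all $q<1/2$ and $n\ge C\lambda^{-2}$ there are a one-context class $\mathcal F$ and an $\varepsilon>0$ with*
$$N_{1/2}(\mathcal F,\varepsilon,1/4)\le n\qquad\text{and}\qquad N_q(\mathcal F,\varepsilon,1/3)\ge c\,\omega n^{3/2}.$$

**Proof** See Appendix A.4.

*Remark 4.1.* Outside the range of (c), either $n=O(1)$ or $\omega n^{3/2}=O(n)$.

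### 4.2 Infinite Context Set

Here a standard model is already extremal. Let $\mathcal X=\mathbb N$ and $\mathcal A=\{1,2\}$, and consider a constant treatment effect of unknown sign on top of an arbitrary baseline:
$$\mathcal F_\Delta=\{f:\ f(\cdot,2)-f(\cdot,1)\equiv\Delta\}\ \cup\ \{f:\ f(\cdot,2)-f(\cdot,1)\equiv-\Delta\}.$$

**Theorem 4.2.** *For every $q<1/2$ there is $\Delta\in[\lambda/40,1/4)$ such that, for all $T$,*
$$R_{1/2}(\mathcal F_\Delta,T)\le\frac{10L}{\Delta}\qquad\text{and}\qquad R_q(\mathcal F_\Delta,T)=\frac{\Delta T}2 .$$
*Consequently $\mathrm{Ov}_q(\infty,T)\ge c(1+\lambda^2T)/L$.*

**Proof** See Appendix A.5.

Thus one action can be safer than the other, by the same margin in every context, while no learner beats uniformly random play.

*Remark 4.2.* These results do not contradict the theorems of Farsang et al. Their bounds grow with the online regression regret of the class and with the size or smoothing of the action set. The class $\mathcal F_\Delta$ has linear regression regret, and $\mathcal G$ has exponentially many actions.

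## 5 Related Work

Farsang et al. (2022) build on the reductions to regression of Foster and Rakhlin (2020) and Foster et al. (2021). Saux and Maillard (2023) treat linear bandits under elicitable risks, and Dey et al. (2026) treat risk-sensitive nonparametric and kernel bandits. These works bound regret through a dimension or another complexity measure. For arbitrary classes, such measures leave large gaps between upper and lower bounds even at risk-neutrality (Hanneke and Wang, 2025; Brukhim et al., 2025). Brukhim et al. also compare the complexity of a fixed class across Gaussian noise levels. We know of no earlier class-by-class comparison of means and expectiles.

Algorithm 1 is an approximate Bernoulli factory (Keane and O'Brien, 1994). Nacu and Peres (2005) relate the cost of exact factories to smoothness. Comparing one uniform variable with successively better estimates is a standard device (Łatuszyński et al., 2011). Dughmi et al. (2017) use factories for black-box reductions in mechanism design, and Agrawal and Goyal (2012) round bandit rewards to bits. Our setting additionally requires inputs that are not i.i.d. and a cost that is sharp in $q$.

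The correlated-string task, and the arithmetic behind the exponent $3/2$, come from the composition counterexample of Gavinsky et al. (2019). There, $n$ cheap noisy looks at a string do the work of $\sqrt n$ exact looks costing $n$ each. What is new here is that expectile feedback rules out the cheap strategy, and that no class has a larger gap.

Models with an arbitrary baseline were studied by Greenewald et al. (2017) and Krishnamurthy et al. (2018). The lotteries behind Theorem 4.2 are a version of the common-ratio example of Allais (1953). Expectiles are the certainty equivalents, for linear utility, of the preferences that Gul (1991) introduced to accommodate such examples.

## 6 Conclusions and Future Work

Over arbitrary function classes, any fixed amount of risk-aversion can change the exponent of the regret. The largest possible overhead is of order $T^{1/3}$ for a fixed number of contexts and of order $T$ in general. In both cases a black-box reduction is optimal in the worst case, up to logarithms.

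We have not determined the overhead when the number of contexts grows as a small power of $T$. Our one-context lower bound also uses exponentially many actions and an atom near the expectile. We do not know whether it persists with polynomially many actions, or with bounded loss densities.

## A Proofs of the Main Results

When an argument runs past round $T$, we extend the adversary by deterministic losses. This can only increase the regret.

### A.1 Proof of Theorem 3.1

(a) Write $R=R_{1/2}(\mathcal F,n)$, and run Algorithm 2 with an $\mathbf{Alg}$ whose risk-neutral regret is at most $R+1$.

Condition on the history before an epoch. By Lemmas B.1 and C.1, the gaps of the $n$ actions chosen by $\mathbf{Alg}$ have expected sum at most $5(2+R)$. Given the history up to its selection, each such action is played for at most $2M$ rounds in expectation. So an epoch has expected regret at most $10M(2+R)$.

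Each epoch lasts at least $nM$ rounds. Hence
$$R_q(\mathcal F,T)\le\Big\lceil\frac T{nM}\Big\rceil\,10M(2+R)\le20\Big(\frac Tn+M\Big)(1+R).$$

(b) Answer the $n$ queries of the risk-neutral algorithm with $\mathsf{Coin}(\cdot\,;2,n)$. By Lemma C.1 the failure probability is at most $1/4+1/16$. The expected number of rounds is at most $4C_1(n+\omega n^{3/2})$. Stop at 100 times this number. By Markov's inequality, the total failure probability is at most $1/4+1/16+1/100<1/3$. ∎

### A.2 Proof of Corollary 3.2

Let $\mathcal F_x$ be the restriction of $\mathcal F$ to context $x$. Running an independent learner for each context gives $R_q(\mathcal F,T)\le\sum_xR_q(\mathcal F_x,T)$. An adversary may present only $x$, so $R_{1/2}(\mathcal F_x,n)\le R_{1/2}(\mathcal F,n)$. It therefore suffices to treat one context.

If $\omega>T$, the first claim follows from $R_q\le T$. Otherwise apply Theorem 3.1(a) with $n=\min\{T,\lceil(T/\omega)^{2/3}\rceil\}$. Then
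$$T/n\le1+(\omega^2T)^{1/3}\qquad\text{and}\qquad\omega\sqrt n\le\sqrt2\,(\omega^2T)^{1/3}.$$
For the second claim take $n=\lceil T^{2/3}\rceil$. ∎

### A.3 Proof of Theorem 3.3

If $\lambda>1/(12L)$, then $R_q\le T\le144L^2\lambda^2T$. Otherwise $\kappa\le2$, and we set
$$n=\min\{T,\lfloor1/(128L\lambda^2)\rfloor\}\ge1 .$$

Let $Y$ have expectile $v$. Then $\mathbb E(v-Y)_+\le v$, and also $\mathbb E(v-Y)_+=\kappa\,\mathbb E(Y-v)_+\le2(1-v)$. By (1), the mean $v'=\mathbb EY$ of a $\mathrm{Bern}(Y)$ bit satisfies
$$0\le v-v'\le\lambda\min\{v,2(1-v)\}\le\lambda\sqrt{2v(1-v)} .$$
Since $2\lambda\le4/L$ and $\sqrt2\lambda\le1/(8\sqrt{Ln})$, the bit is $(L,n)$-accurate in the sense of Appendix B.

Feed these bits to an algorithm with risk-neutral regret at most $R_{1/2}(\mathcal F,n)+1$, and restart it every $n$ rounds. Lemma C.1 gives
$$R_q(\mathcal F,T)\le5\lceil T/n\rceil\big(2+R_{1/2}(\mathcal F,T)\big).$$
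Finally, $\lceil T/n\rceil\le2+256L\lambda^2T$. ∎

### A.4 Proof of Theorem 4.1

**Risk-neutral regret of $\mathcal G$.** Play each probe once. Set $z_i=1$ with probability equal to the observed loss, and $z_i=-1$ otherwise. The conditional mean of $z_i$ given the past is $2v_i-1$. So $\langle s,z\rangle$ has mean at least $2\tau$ and variance at most $n$. By Chebyshev's inequality,
$$\Pr(z\text{ is good})\ge1-n/\tau^2\ge0.99.\tag{3}$$

Now play $z$ once. Commit to it if the loss is below 1, and otherwise start again. A bad answer always has loss 1, and a good answer has loss below 1 with probability at least $1/2$. So there are at most three attempts in expectation, each with regret at most $3n\Delta/2+1$. Therefore
$$R_{1/2}(\mathcal G,T)\le5n\Delta+3\quad\text{for all }T.\tag{4}$$

**Risk-averse regret of $\mathcal G$.** With $\delta$ as in (2), we claim that
$$R_q(\mathcal G,T)\ge\frac{\Delta T}4\qquad\text{if}\quad\delta\le4\Delta,\quad T\le10^{-8}\,\frac{\omega n^2}\tau,\quad Te^{-\tau^2/(8n)}\le0.1.\tag{5}$$
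Draw the probes from the hard prior, and give the answers deterministic losses. Until a good answer is played, the run coincides with one in which every answer returns 1. In that run the answers give no feedback. By Lemma D.1(ii), a good answer is played with probability at most $0.11$.

By Lemma D.1(i), the instance belongs to $\mathcal G$ with probability at least $0.99$. Every action other than a good answer has gap at least $\Delta/2$. So with probability at least $1/2$, the instance is in $\mathcal G$ and the regret is at least $\Delta T/2$. This proves (5).

**Part (a).** Take
$$\Delta=\tfrac14,\qquad n=\big\lceil10^8L\max\{(T/\omega)^{2/3},\lambda^{-2}\}\big\rceil,\qquad\tau=10\sqrt{nL}.$$
The three conditions of (5) hold. Together with (4), this gives
$$\mathrm{Ov}_q(1,T)\ge\frac{cT}n\ge\frac{c'}L\min\{(\omega^2T)^{1/3},\lambda^2T\}.$$
There are three cases.

- If $\lambda\ge1/2$, then $\lambda^2T\ge T/4$.
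- If $\lambda<1/2$ and $\omega^2T\ge1$, then $\omega\le2\lambda^2\le1/2$. Hence $\lambda^2T\ge\omega^2T\ge(\omega^2T)^{1/3}$.
- If $\omega^2T<1$, the claimed bound is at most $2c/L$.

A one-action class shows that $\mathrm{Ov}_q\ge1$. This covers the last case and the additive 1 in the other two.

**Part (b).** Let $\tau_n=10\sqrt n\log n$ and $\Delta_n=n^{\beta-1}\log^2n$. Let $n$ range over the powers of two beyond a threshold depending on $\beta$. Choose the threshold so that $\Delta_n\le1/4$, $\Delta_n$ is decreasing, and $2\tau_n\le n\Delta_n$.

The action set consists of a default action and, for each $n$, a block containing the actions of $\mathcal G(n,\tau_n,\Delta_n)$. A function in $\mathcal F$ agrees with a member of $\mathcal G(n,\tau_n,\Delta_n)$ on one *active* block. It equals 1 on the other blocks and $1/2$ at the default action.

A risk-neutral learner plays the first probe of each block $n\le T$ for $\lceil4L\rceil$ rounds, at cost $O(L^2)$. A loss below 1 identifies the active block, and the learner then runs the algorithm behind (4). If no such loss occurs, it plays the default action.

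An active block with $n\le T$ is missed with probability at most $(5/8)^{4L}\le1/T$. If the active block has $n>T$, the default action costs at most $T\Delta_n=O(T^\beta L^2)$. In both cases the regret is $O(T^\beta L^2)$.

Now fix $q<1/2$. For large $T$, let $n$ be the least block size with $10^{-8}\omega n^2/\tau_n\ge T$. Then $n=\Theta((T\log T)^{2/3})$. Since $\delta=5040\log n/(\lambda\sqrt n)=o(\Delta_n)$, all conditions of (5) hold for large $T$.

Make block $n$ active, and give all actions outside it deterministic losses. These actions reveal nothing about the probes and have gap at least $\Delta_n$, so the proof of (5) still applies. It gives $R_q(\mathcal F,T)\ge T\Delta_n/4=\Omega(T^{(1+2\beta)/3})$.

**Part (c).** Let $\tau=10\sqrt n$ and $n\ge5040^2\lambda^{-2}$, so that $\delta\le1$. Let $M=\lfloor10^{-9}\omega n^{3/2}\rfloor$, and choose $\varepsilon\in(0,1/8)$ so small that
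$$M\big(\varphi(\tfrac14)-\varphi(\tfrac14-2\varepsilon)\big)\le0.01.$$
Modify $\mathcal G(n,\tau,1/4)$ by giving good answers the value $1/4-2\varepsilon$ and bad answers the value $1/4$. The $\varepsilon$-optimal actions are exactly the good answers. By (3), $N_{1/2}(\mathcal F,\varepsilon,1/4)\le n$.

For the lower bound, use the hard prior and Bernoulli losses on the answers. Consider any $M$-round algorithm. Replacing the loss distribution of every answer by $\mathrm{Bern}(\varphi(1/4))$ changes its success probability by at most $0.01$.

After this replacement the answers give no feedback, so Lemma D.1(ii) applies to the output with $J=1$. The success probability is therefore at most $0.02+e^{-12.5}$. A valid algorithm would succeed with probability at least $0.99\cdot2/3$. Hence $N_q(\mathcal F,\varepsilon,1/3)>M$. ∎

### A.5 Proof of Theorem 4.2

**Choice of $\Delta$.** Let $p=\varphi(1/2)=1/(1+\kappa)$, and consider
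$$\Phi(\Delta)=\frac1{p\,\varphi(1/2+\Delta)}-\frac1{\varphi(1/4-\Delta)} .$$
Since $1/\varphi(v)=1-\kappa+\kappa/v$, we have $\Phi(0)=(1+\kappa)^2-(1+3\kappa)=\lambda\kappa^2$.

For $0\le\Delta\le1/8$ we have $(1/2+\Delta)^{-1}\ge2-4\Delta$ and $(1/4-\Delta)^{-1}\le4+32\Delta$. Hence $\Phi(\Delta)\ge\kappa^2(\lambda-40\Delta)$ on this range. Also $\Phi(\Delta)\to-\infty$ as $\Delta\uparrow1/4$. So $\Phi$ has a root $\Delta\in[\lambda/40,1/4)$. Writing $r=\varphi(1/2+\Delta)$, we get $\varphi(1/4-\Delta)=pr$.

**Risk-averse regret.** Let $x_t=t$. Choose the safer action uniformly at random, and give each context an independent hidden type as follows.

| Probability of type | Safer action | Expectile | Other action | Expectile |
|---|---|---|---|---|
| $p/(1+p)$ | constant $\frac12$ | $\frac12$ | $\mathrm{Bern}(r)$ | $\frac12+\Delta$ |
| $1/(1+p)$ | $\mathrm{Bern}(pr)$ | $\frac14-\Delta$ | $\frac12\cdot\mathrm{Bern}(p)$ | $\frac14$ |

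Every realization of these choices is a $q$-adversary for $\mathcal F_\Delta$. Averaged over the type, both actions have the same loss distribution: mass $p/(1+p)$ at $1/2$, mass $pr/(1+p)$ at 1, and the rest at 0.

Each context occurs once, so the learner's observations are independent of which action is safer. Every learner therefore has expected regret $\Delta T/2$ under this prior. Uniform play has exactly this regret against every adversary.

**Risk-neutral regret.** Play uniformly for $m=\lceil8L/\Delta^2\rceil$ rounds, or until the horizon. Sum the losses, with sign $+$ for action 2 and sign $-$ for action 1. Each term lies in $[-1,1]$ and has conditional mean $(f(x_t,2)-f(x_t,1))/2$. By the Azuma–Hoeffding inequality, the sign of the sum identifies the better action except with probability $e^{-m\Delta^2/8}\le1/T$. Committing to that action gives regret at most $m\Delta+1\le10L/\Delta$.

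The bound on the overhead follows from these two estimates and $\mathrm{Ov}_q\ge1$. ∎

## B Proof of the Coin Lemma

Call a bit with mean $v'$ *$(\alpha,n)$-accurate for $v$* if
$$|v'-v|\le\frac{\sqrt{v(1-v)}}{8\sqrt{\alpha n}},\qquad v'\le\Big(1+\frac4\alpha\Big)v,\qquad1-v'\le\Big(1+\frac4\alpha\Big)(1-v).$$

**Lemma B.1.** *Let $\alpha\ge2$ and $n\ge1$. Against any one-context $q$-adversary, and conditionally on any past, $\mathsf{Coin}(a;\alpha,n)$ is $(\alpha,n)$-accurate for $v=f(a)$. It uses at most $C_1\alpha^2(1+\omega\sqrt n)$ rounds in expectation.*

**Proof** Write $w=v(1-v)$, $\sigma_k=16^k\sigma$ and $d_k=64^k\sigma$. Define $Y,\hat v_K,\dots,\hat v_0$ from the losses that would be observed if the call never returned early. These variables are independent of $(U,\Gamma)$, because the adversary sees only repeated plays of $a$. The actual call reads a prefix of these losses.

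*Moments.* In a batch $Y_1,\dots,Y_m$, the variables $\xi_j=\psi_v(Y_j)$ are martingale differences with values in $[-v,\kappa(1-v)]$. Their conditional second moments are therefore at most $\kappa w$, and their conditional fourth moments are at most $\kappa^3w$.

Let $S_j=\xi_1+\dots+\xi_j$. Then $\mathbb ES_j^2\le j\kappa w$. Expanding the fourth power and using $4|S\xi^3|\le2S^2\xi^2+2\xi^4$ gives
$$\mathbb ES_j^4\le\mathbb ES_{j-1}^4+8(j-1)\kappa^2w^2+3\kappa^3w .$$
Hence $\mathbb ES_m^4\le4m^2\kappa^2w^2+3m\kappa^3w$.

The map $u\mapsto\psi_u(y)$ has slope at most $-1$, so the empirical expectile is within $|S_m|/m$ of $v$. Batch $k$ has $\kappa/m\le\sigma_k^2\le1$, and $w\le1/4$. Thus
$$\mathbb E(\hat v_k-v)^2\le\sigma_k^2w,\qquad\mathbb E(\hat v_k-v)^4\le4\sigma_k^4w.\tag{6}$$

*Cost.* Batch $k<K$ is reached only if $\Gamma=1$ and $|U-\hat v_{k+1}|\le d_{k+1}$. This has probability at most $2\lambda d_{k+1}$. The same bound holds for $k=K$, since $d_{K+1}>1$. The expected number of rounds is at most
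$$1+\sum_{k=0}^K2\lambda d_{k+1}\frac{2\kappa}{\sigma_k^2}\le1+\frac{342\,\lambda\kappa}\sigma\le1+342\,\lambda\kappa\Big(2\alpha^2+\frac{4\lambda\alpha}b\Big).$$
The identities $\lambda\kappa=\lambda+\omega$ and $\lambda^2\kappa=\omega$ give the stated bound.

*Early returns.* If steps 3 and 4 returned $\mathbf 1\{U<v\}$, the output would have mean exactly $v$, by (1). An early return at batch $k$ disagrees with this ideal answer only if $U$ lies between $v$ and $\hat v_k$, at distance more than $d_k$ from $\hat v_k$. The set of such $U$ has length $(|\hat v_k-v|-d_k)_+$.

By $(x-d)_+\le x^4/(4d^3)$ and (6), these lengths have expected sum at most
$$\sum_{k\ge1}\frac{\sigma_k^4w}{d_k^3}=\sigma w\sum_{k\ge1}4^{-k}=\frac{\sigma w}3 .$$
So the mean $v'$ of the output satisfies
$$-\lambda\Big(\frac{\sigma w}3+\mathbb E(v-Z)_+\Big)\le v'-v\le\lambda\Big(\frac{\sigma w}3+\mathbb E(Z-v)_+\Big).\tag{7}$$

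*Additive accuracy.* Since $\zeta\le1/4$,
$$|Z-\hat v_0|\le\min\{\zeta,\hat v_0,1-\hat v_0\}\le\min\{\zeta,2w\}+|\hat v_0-v|\le\sqrt{2\zeta w}+|\hat v_0-v| .$$
By (6),
$$\mathbb E|Z-v|\le(2+\sqrt2\alpha)\sigma\sqrt w\le3\alpha\sigma\sqrt w.\tag{8}$$
Then (7) gives $|v'-v|\le4\lambda\alpha\sigma\sqrt w\le b\sqrt w$, which is the first accuracy condition.

*Relative accuracy.* We show that $\mathbb E(Z-v)_+\le3v/\alpha$. For $v>1/2$ this follows from (8) and $\sigma\le1/(2\alpha^2)$. For $v\le1/2$ we have
$$(Z-v)_+\le2(\hat v_0-v)_+\mathbf 1\{\hat v_0\ge\zeta\},$$
because rounding up to 1 requires $\hat v_0>3/4$. There are two cases.

- If $v\ge\zeta/2$, the expectation is at most $2\sigma\sqrt v\le2\sqrt2\,v/\alpha$.
- If $v<\zeta/2$, then $\hat v_0\ge\zeta$ forces $\hat v_0-v\ge\zeta/2$. The expectation is at most $(4/\zeta)\sigma^2v=4v/\alpha^2$.

Now (7) gives $v'\le(1+4/\alpha)v$. The bound on $\mathbb E(Z-v)_+$ used only (6) and the rounding rule, and both are symmetric under $u\mapsto1-u$. So also $\mathbb E(v-Z)_+\le3(1-v)/\alpha$, and (7) gives the last condition. ∎

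## C Proof of the Transfer Lemma

**Lemma C.1.** *Let $f\in\mathcal F$ and $\alpha\ge2$. Run an $n$-round algorithm on contexts and binary losses that depend on it only through its actions. Suppose each loss is $(\alpha,n)$-accurate for $f(x_t,a_t)$, conditionally on the past and on $(x_t,a_t)$. Let $\mathbb P'$ be the law of the algorithm's transcript.*

*Then some risk-neutral adversary for $f$ induces a transcript law $\mathbb P$ with $\mathrm{TV}(\mathbb P',\mathbb P)\le1/16$. If moreover $\alpha\ge\log n$, then*
$$\mathbb E'\,\mathrm{Reg}(n)\le5\big(1+\mathbb E\,\mathrm{Reg}(n)\big).$$

**Proof** Factor $\mathbb P'$ into the conditional laws of each context, action and bit given the transcript so far. The accuracy conditions confine $v'$ to an interval, so they survive averaging over anything not in the transcript.

Define $\mathbb P$ by keeping the context and action kernels and drawing each bit from $\mathrm{Bern}(f(x_t,a_t))$. On $\mathbb P'$-null histories, choose contexts arbitrarily and set $v'=v$. The context kernels and these Bernoulli losses form a risk-neutral adversary.

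The likelihood ratio is $W=d\mathbb P'/d\mathbb P=\prod_t(1+D_t)$, where $1+D_t$ is the ratio of the two conditional probabilities of bit $t$. Under $\mathbb P$, accuracy gives
$$-1\le D_t\le\frac4\alpha,\qquad\mathbb E_tD_t=0,\qquad\mathbb E_tD_t^2=\frac{(v'-v)^2}{v(1-v)}\le\frac1{64\alpha n}.$$
Here $\mathbb E_t$ conditions on the transcript before bit $t$, and $D_t=0$ if $v\in\{0,1\}$. By the chain rule and $\mathrm{KL}\le\chi^2$, we get $\mathrm{KL}(\mathbb P'\|\mathbb P)\le1/128$. Pinsker's inequality gives the first claim.

On $[-1,4/\alpha]$, the second derivative of $(1+x)^\alpha$ is at most $e^4\alpha^2\le64\alpha^2$. So $\mathbb E_t(1+D_t)^\alpha\le1+\alpha/(2n)$, and hence $\mathbb EW^\alpha\le e^{\alpha/2}$. Since $0\le\mathrm{Reg}(n)\le n$, Hölder's inequality gives
$$\mathbb E'\,\mathrm{Reg}(n)\le e^{1/2}\,n^{1/\alpha}\big(\mathbb E\,\mathrm{Reg}(n)\big)^{1-1/\alpha}\le e^{3/2}\big(1+\mathbb E\,\mathrm{Reg}(n)\big).\qquad∎$$

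## D Proof of the Guessing Lemma

**Lemma D.1.** *Let $\tau\ge10\sqrt n$ and $\delta=504\tau/(\lambda n)\le1$. Draw the probes from the hard prior, and let $v_i$ be the expectile of probe $i$.*

*(i) Always $|v_i-\frac12|\le\delta/8$, and $(v,s)$ is aligned with probability at least $0.99$.*

*(ii) Suppose a procedure plays probes at most $M\le10^{-8}\omega n^2/\tau$ times. Along the way it names at most $J$ answers, with no feedback on them. Then it names a good answer with probability at most $0.01+Je^{-\tau^2/(8n)}$.*

**Proof** (i) We have $\mathbb E_{P_u}\psi_{1/2}(Y)=u/8$. The map $v\mapsto\mathbb E_{P_u}\psi_v(Y)$ has slope $-1-\lambda(1+u)/4$ on $(1/2,1)$, and slope $-1-3(\kappa-1)/4$ on $(0,1/2)$. So $P_0$ has expectile $1/2$, and $P_{\pm\delta}$ has expectile $1/2+x_\pm$, where
$$x_+=\frac{\delta/8}{1+\lambda(1+\delta)/4},\qquad x_-=-\frac{\delta/8}{1+3(\kappa-1)/4}.$$
Since $\delta\le1$ and $\kappa-1\ge\lambda$,
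$$x_++x_-\ge\frac\delta8\Big(\frac1{1+\lambda/2}-\frac1{1+3\lambda/4}\Big)\ge\frac{\lambda\delta}{84}.$$
The independent variables $s_i(2v_i-1)$ are bounded by 1 in absolute value and have mean $(x_++x_-)/2\ge3\tau/n$. By Chebyshev's inequality, their sum is below $2\tau$ with probability at most $n/\tau^2\le0.01$.

(ii) We may condition on the procedure's randomness and assume that it plays probes exactly $M$ times. The likelihood of a history factors over probes, so the signs $s_i$ are independent given the history. Let $\mu_i(t)$ be the posterior mean of $s_i$ after $t$ plays.

Write $dP_{\pm\delta}/dP_0=1\pm g$. Then $g(0)=0$, $g(1)=\delta$, and $g(\frac12)=-\delta/(4\kappa P_0(\frac12))$. Since $P_0(\frac12)\ge\frac12$,
$$|g|\le1,\qquad\mathbb E_{P_0}g^2\le\frac{\delta^2}{4\kappa}+\frac{\delta^2}{8\kappa^2}\le\frac{\delta^2}{2\kappa}.$$

Fix $i$. Let $Q_u$ be the law of the full history when probe $i$ has distribution $P_u$ and the other probes are drawn from the prior. Let $Y_1,\dots,Y_{m_i}$ be the losses observed from probe $i$, where $m_i$ is random. Then
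$$W_\pm:=\frac{dQ_{\pm\delta}}{dQ_0}=\prod_{j\le m_i}\big(1\pm g(Y_j)\big).$$
The first-order terms cancel in the product $W_+W_-=\prod_j(1-g(Y_j)^2)\in[0,1]$. By the AM–GM inequality,
$$\frac{W_++W_-}2\ge\sqrt{W_+W_-}\ge W_+W_-\ge1-\sum_{j\le m_i}g(Y_j)^2 .$$
Therefore
$$\mathbb E|\mu_i(M)|=\mathrm{TV}\Big(Q_0,\frac{Q_\delta+Q_{-\delta}}2\Big)=\mathbb E_{Q_0}\Big(1-\frac{W_++W_-}2\Big)_+\overset{(a)}\le\frac{\delta^2}{2\kappa}\,\mathbb E_{Q_0}m_i\overset{(b)}\le\frac{\delta^2}\kappa\,\mathbb Em_i,$$
where $(a)$ uses Wald's identity and $(b)$ uses $\Pr(s_i=-1)=1/2$.

Summing over $i$ gives $\mathbb E\sum_i|\mu_i(M)|\le M\delta^2/\kappa$. The process $\sum_i|\mu_i(t)|$ is a nonnegative submartingale, so Doob's inequality gives
$$\Pr\Big(\max_{t\le M}\sum_i|\mu_i(t)|\ge\frac\tau2\Big)\le\frac{2M\delta^2}{\kappa\tau}=\frac{2\cdot504^2\,M\tau}{\omega n^2}\le0.01 .$$

Finally, consider an answer $z$ named at a time when $\sum_i|\mu_i(t)|<\tau/2$. Given the history, $\langle s,z\rangle$ is a sum of $n$ independent signs with total mean below $\tau/2$. By Hoeffding's inequality, $z$ is good with conditional probability at most $e^{-\tau^2/(8n)}$. A union bound over the $J$ answers completes the proof. ∎
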